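\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\rmd}{\mathrm d}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\Ctf}{Ctf}

\title{Counterfactual Equivalence of Markovian Structural Causal Models:
A Proof by Exchanging Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

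\begin{abstract}
Two structural causal models can have different equations and still agree on
every counterfactual question. \citet{delara} characterized this equivalence
for Markovian models with Borel domains: on a given graph, it holds exactly
when the models have the same canonical representation. The original proof
establishes a Markov property across parallel worlds and uses it to factorize
the counterfactual distributions. We give a proof that never computes these
distributions. We turn one model into the other by exchanging one mechanism at
a time. Once the other noises are frozen, the exchanged mechanism is evaluated
at finitely many nonrandom points, so only its finite-dimensional laws matter.
The only tool is Fubini's theorem. The argument also covers models with
different graphs. We then derive the rest of the correspondence between
structural models and canonical representations, again without conditioning.
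\end{abstract}

\section{Introduction}

A \emph{counterfactual} question compares the outcomes of one individual in
several parallel worlds. A physician may ask, for instance, how often a patient
who reacts badly to one dose would have tolerated another. A \emph{structural
causal model} answers by solving its equations once per world, always with the
same noise \citep{pearl}. Many systems of equations give the same answers,
which raises the question of what they have in common.

\citet{delara} answers this question for Markovian models, those with an
acyclic graph and independent noises. Each structural equation defines a random
process indexed by the values of the parents, and the laws of these processes
form the \emph{canonical representation} of the model. The main theorem of that
paper (Theorem~28) says that canonical representations characterize
counterfactual equivalence. Two results accompany it: a product formula for the
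counterfactual distributions (Proposition~25), and the fact that every
admissible family of process laws comes from a structural model (Theorem~26).

The substance of the main theorem is that equal representations give equal
counterfactuals. The original proof obtains this from the product formula,
which it derives from conditional independences between cross-world variables.
We obtain it directly, by checking that \emph{one} mechanism can be exchanged
for another with the same process law. This removes the Markov properties, the
conditional distributions and the product formula from the proof. We prove all
three results in full generality, using only the definitions of
\citet{delara}.

\subsection{Outline of the paper}

Section~\ref{sec:example} shows the difficulty and its solution on two
variables. Then:
\begin{itemize}
\item Section~\ref{sec:notation} fixes the \emph{notation};
\item Section~\ref{sec:pearl} recalls \emph{structural causal models};
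\item Section~\ref{sec:main} states the \emph{exchange lemma} and the three
results, and compares our proof to the original one;
\item Section~\ref{sec:related} credits \emph{related work}.
\end{itemize}
Appendix~\ref{sec:proofs} contains the proofs.

\subsection{Motivating example}\label{sec:example}

With finite domains there is an immediate argument. Each mechanism is a random
table of outputs, and all counterfactual variables are functions of these
tables. The joint law of the tables therefore determines everything, whether or
not the noises are independent.

This argument fails on a continuum. Let $U_{\mathtt t}$ and $U_{\mathtt y}$ be
uniform on $[0,1]$, and consider two models for a dose $T$ and a reaction $Y$:
\[
\cM:\quad T:=U_{\mathtt t},\quad Y:=\mathbf 1\{T=U_{\mathtt y}\};
\qquad\qquad
\cM':\quad T:=U_{\mathtt t},\quad Y:=0.
\]
In $\cM$, the reaction $Y_t:=\mathbf 1\{t=U_{\mathtt y}\}$ to a fixed dose $t$
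vanishes almost surely. Hence $(T,(Y_t)_{t\in[0,1]})$ has the same law in both
models, whatever the dependence between the noises. Yet if
$U_{\mathtt y}=U_{\mathtt t}$, then $Y=1$ in $\cM$ and $Y=0$ in $\cM'$. The law
of a process describes it at nonrandom indices, whereas $Y=Y_T$ evaluates it at
a random one.

A general proof must therefore use independence. If the noises are independent,
we may freeze $U_{\mathtt t}=t$ and integrate over $U_{\mathtt y}$ first. The
index is then nonrandom, and the two models agree. Our proof applies this step
to each node in turn.

\section{Notation and definitions}\label{sec:notation}

We write $[d]:=\{1,\dots,d\}$. Throughout, $\cV:=\times_{i=1}^d\cV_i$ is a
product of Borel subsets of $\mathbb R$. For $I\subseteq[d]$, we set
$\cV_I:=\times_{i\in I}\cV_i$ and $v_I:=(v_i)_{i\in I}$; an empty product is a
single point. The push-forward of a measure $P$ by a map $g$ is
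$g\#P:=P\circ g^{-1}$.

\paragraph{Process laws.}
If $S$ is the law of a process $(Z_x)_{x\in\cX}$, then $S_{x_1,\dots,x_W}$
denotes the law of $(Z_{x_1},\dots,Z_{x_W})$, where indices may repeat. Two
process laws are equal when all these finite-dimensional laws are equal. We
call $S$ \emph{composable} if it is the law of a process, defined on a Borel
probability space, such that $(x,\omega)\mapsto Z_x(\omega)$ is measurable.

\paragraph{Fubini's theorem.}
If $\mu,\nu$ are probability measures and $H\ge0$ is jointly measurable, then
$a\mapsto\int H(a,b)\,\nu(\rmd b)$ is measurable, and its integral under $\mu$
equals $\int H\,\rmd(\mu\otimes\nu)$.

\section{Pearl's causal framework}\label{sec:pearl}

This section recalls the models and the equivalence to be characterized.

\begin{definition}[Markovian structural causal model]
A \emph{Markovian structural causal model} (SCM) $\cM$ on $\cV$ consists of a
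directed acyclic graph $\cG$ on $[d]$ with parent sets $\pa(i)$ and, for each
$i\in[d]$, a Borel probability space $(\cU_i,P_{0,i})$ and a measurable map
$f_i:\cV_{\pa(i)}\times\cU_i\to\cV_i$. Its noise has law
$P_0:=\otimes_{i=1}^dP_{0,i}$ on $\cU:=\times_{i=1}^d\cU_i$. We call
$(\pa(i),\cU_i,P_{0,i},f_i)$ the \emph{mechanism} at $i$.
\end{definition}

For $v\in\cV$, we abbreviate $f_i(v_{\pa(i)},u_i)$ to $f_i(v,u_i)$. A
\emph{topological order} lists the nodes so that each comes after its parents.
An \emph{intervention} is a family $\Phi=(\phi_i)_{i=1}^d$ of measurable maps
$\phi_i:\cV_i\to\cV_i$, which replaces $f_i$ by $\phi_i\circ f_i$. It is
\emph{perfect} if each $\phi_i$ is constant or the identity.

A list $\bPhi=(\Phi_w)_{w=1}^W$ of interventions describes $W$ parallel worlds.
For a noise value $u\in\cU$, they obey
\begin{equation}\label{eq:system}
v^{(w)}_i=\phi_{w,i}\bigl(f_i(v^{(w)},u_i)\bigr),
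\qquad i\in[d],\ w\in[W].
\end{equation}
Substitution along any topological order gives the unique solution
$g(u)\in\cV^W$ of this system. The map $g$ is measurable by composition.

\begin{definition}[Counterfactual equivalence]
The \emph{counterfactual distribution} of $\cM$ under $\bPhi$ is
$\Ctf(\cM,\bPhi):=g\#P_0$. Two SCMs $\cM,\cM'$ on $\cV$ are
\emph{counterfactually equivalent} if $\Ctf(\cM,\bPhi)=\Ctf(\cM',\bPhi)$ for
every finite list $\bPhi$.
\end{definition}

From now on, primes mark the objects attached to $\cM'$.

\section{Counterfactual models}\label{sec:main}

We define canonical representations, characterize counterfactual equivalence,
and then turn to the two companion results.

\subsection{Definition}

\begin{definition}[Counterfactual model]
A \emph{causal graphical model} $\cC$ on $\cV$ consists of a directed acyclic
graph on $[d]$ and probability kernels $K_i$ from $\cV_{\pa(i)}$ to $\cV_i$. A
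\emph{counterfactual model} adapted to $\cC$ is a pair
$\cA=(\cC,(S^{(i)})_{i=1}^d)$, where $S^{(i)}$ is a composable process law
indexed by $\cV_{\pa(i)}$ such that $S^{(i)}_a=K_i(\bullet\mid a)$ for every
$a\in\cV_{\pa(i)}$.
\end{definition}

\begin{definition}[Canonical representation and response laws]
Let $\cM$ be an SCM. Under $P_{0,i}$, let
\[
S^{(i)}\text{ be the law of }\bigl(f_i(a,\bullet)\bigr)_{a\in\cV_{\pa(i)}},
\qquad
R^{(i)}\text{ be the law of }\bigl(f_i(v,\bullet)\bigr)_{v\in\cV}.
\]
Let $\cC_\cM$ have the graph of $\cM$ and the kernels
$K_i(\bullet\mid a):=S^{(i)}_a$. The \emph{canonical representation} of $\cM$
is $\cA_\cM:=(\cC_\cM,(S^{(i)})_{i=1}^d)$. We call $R^{(i)}$ the \emph{response
law} at $i$.
\end{definition}

Since $f_i$ is measurable, $S^{(i)}$ is composable, and $K_i$ is a kernel by
Fubini's theorem. Thus $\cA_\cM$ is a counterfactual model. The law $R^{(i)}$
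is just $S^{(i)}$ reindexed through the surjection $v\mapsto v_{\pa(i)}$. Given
the graph, each of them determines the other, as well as $K_i$. Hence
\begin{equation}\label{eq:dictionary}
\cA_\cM=\cA_{\cM'}
\quad\Longleftrightarrow\quad
\cG=\cG'\ \text{ and }\ R^{(i)}=R'^{(i)}\text{ for every }i\in[d].
\end{equation}

\subsection{Equivalence to structural causal models}

We first compare two models that differ at a single node.

\begin{lemma}[Exchange of one mechanism]\label{lem:exchange}
Let $\cM,\cM'$ be SCMs on $\cV$ that have a common topological order and the
same mechanism at every node other than $i$. If $R^{(i)}=R'^{(i)}$, then they
are counterfactually equivalent.
\end{lemma}

The reason is the one seen in Section~\ref{sec:example}. With the other noises
frozen, the rest of the model sends $W$ nonrandom inputs to node $i$ and
applies a fixed map to the $W$ outputs. Exchanging the $d$ mechanisms one after
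another yields the main theorem.

\begin{theorem}[Characterization of counterfactual equivalence]\label{thm:main}
Two SCMs $\cM,\cM'$ on $\cV$, with arbitrary graphs, are counterfactually
equivalent if and only if $R^{(i)}=R'^{(i)}$ for every $i\in[d]$. In
particular, two SCMs with the same graph are counterfactually equivalent if and
only if $\cA_\cM=\cA_{\cM'}$.
\end{theorem}

\begin{remark}[About the graphs]
The second sentence is Theorem~28 of \citet{delara}. There, the common graph is
assumed in the proof but omitted from the statement. It cannot be dropped,
because $\cA_\cM$ records the graph. In the model $\cM'$ of
Section~\ref{sec:example}, keeping or deleting the unused arrow
$\mathtt t\to\mathtt y$ changes $\cA_{\cM'}$ and changes no counterfactual
distribution. The first sentence is the form of the theorem that holds for all
pairs of models.
\end{remark}

\begin{remark}[About the number of worlds]
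The proof never changes $W$, and its ``only if'' part uses only perfect
interventions. So, for each $W$, three conditions are equivalent: the models
agree on all lists of $W$ interventions; they agree on all lists of $W$ perfect
interventions; their response laws have the same $W$-dimensional marginals.
\end{remark}

The two remaining results are not needed for Theorem~\ref{thm:main}. A
counterfactual model $\cA$ has counterfactual distributions of its own, defined
as follows. Fix $\bPhi$, number the nodes in a topological order, and write a
point of $\cV^W$ as $z=(z_1,\dots,z_d)$ with $z_i:=(v^{(w)}_i)_{w=1}^W$. With
$z_{<i}:=(z_1,\dots,z_{i-1})$, set
\[
Q_i(\bullet\mid z_{<i}):=
(\phi_{1,i}\times\dots\times\phi_{W,i})\,\#\,
S^{(i)}_{v^{(1)}_{\pa(i)},\dots,v^{(W)}_{\pa(i)}},
\]
and, for every Borel set $B\subseteq\cV^W$,
\begin{equation}\label{eq:product}
\Ctf(\cA,\bPhi)(B):=
\int Q_1(\rmd z_1)\cdots\int Q_d(\rmd z_d\mid z_{<d})\,\mathbf 1_B(z).
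\end{equation}
For $W=1$, this gives the observational and interventional distributions of
$\cC$.

\begin{proposition}[Product formula]\label{prop:product}
For every SCM $\cM$ and every finite list $\bPhi$,
$\Ctf(\cA_\cM,\bPhi)=\Ctf(\cM,\bPhi)$.
\end{proposition}

\begin{theorem}[Structural representation]\label{thm:representation}
For every counterfactual model $\cA$ adapted to a causal graphical model $\cC$,
there is an SCM $\cM$ with $\cC_\cM=\cC$ and $\cA_\cM=\cA$.
\end{theorem}

Together, these results show that, on each graph, $\cM\mapsto\cA_\cM$ induces a
bijection from counterfactual equivalence classes onto counterfactual models,
and that it preserves all counterfactual distributions.

\subsection{Comparison to the original proof}

\citet{delara} proves the ``if'' part of Theorem~\ref{thm:main} in three
stages. The first is a local Markov property for the solutions of an SCM
(Lemma~7 there). The second is its cross-world version (Proposition~15). The
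third disintegrates the counterfactual distribution node by node and identifies
each conditional law with a factor of \eqref{eq:product} (Proposition~25). The
two models are then compared through this formula.

Lemma~\ref{lem:exchange} replaces all three stages by one application of
Fubini's theorem. It involves no conditional independence, no regular
conditional distribution and no product of kernels. The maps that come before
and after node $i$ are common to both models, so they never have to be
described. Moreover, only consecutive models in the chain of exchanges need a
common topological order, which is why the two graphs can be arbitrary.

The product formula does not need the Markov properties either, and we prove it
by a change of variables. We claim no simplification of
Theorem~\ref{thm:representation} or of the ``only if'' part of
Theorem~\ref{thm:main}. Both follow at once from the definitions, and we keep
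De~Lara's arguments, except that we intervene on all other nodes rather than on
the parents.

\section{Related work}\label{sec:related}

To our knowledge, the proof of \citet{delara} is the only earlier proof of the
characterization on general Borel domains. We describe the closest other
results and the origin of our method.

\subsection{Response functions and noise reparameterizations}

Treating a mechanism as a random function goes back to the response variables
of \citet{balke}; see also \citet[Section~3.4]{peters}. For finite domains,
\citet[Lemma~2]{xia} show that the joint law of the response functions
characterizes the counterfactual distributions. This is the argument recalled
at the start of Section~\ref{sec:example}. It allows dependent noises, and our
example shows that it cannot extend in that form to a continuum.

On general domains, \citet[Theorem~3.2]{chen} prove that two models with a
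common causal order are counterfactually equivalent when componentwise
measure-preserving bijections of the noises carry the mechanisms of one to
those of the other. This condition is not necessary. With independent noises,
the two models of Section~\ref{sec:example} are equivalent, although no path of
$(Y_t)_t$ in $\cM$ is identically zero.

\subsection{Replacement arguments}

Comparing two functions of independent inputs by exchanging the inputs one at a
time is the method of \citet{lindeberg}, also known as the hybrid argument. In
causal networks with finite observed domains, \citet{rosset} modify one latent
variable at a time in order to bound the number of latent states, and
\citet{zhang} obtain finite latent domains that preserve all counterfactual
distributions. The method is therefore classical. Our contribution is to apply
it to whole mechanisms, for which acyclicity makes each exchange exact, and to
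order the exchanges so that acyclicity is preserved.

\section{Conclusion}

In $W$ parallel worlds, a mechanism of a Markovian model is evaluated $W$
times, at points that do not depend on its own noise. This fact is enough to
show that canonical representations characterize counterfactual equivalence,
and it extends the characterization to models with different graphs. By the
example of Section~\ref{sec:example}, a version with hidden confounders would
need either regularity of the mechanisms or a finer invariant than the joint
law of the response processes.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the characterization}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Fix $\bPhi$ and the noise values $u_{-i}:=(u_j)_{j\ne i}$, and solve
\eqref{eq:system} along the common order. The equations before node $i$ are the
same in both models and do not involve the noise at $i$. They assign fixed
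values to the earlier nodes, which include the parents of $i$ in both graphs.
In each world $w$, complete these values arbitrarily to a point
$x^{(w)}\in\cV$. The outputs of the two mechanisms at $i$ are then
\[
y(u_i):=\bigl(f_i(x^{(w)},u_i)\bigr)_{w=1}^W
\qquad\text{and}\qquad
y'(u_i'):=\bigl(f'_i(x^{(w)},u'_i)\bigr)_{w=1}^W.
\]
They have the same law because $R^{(i)}=R'^{(i)}$. It remains to apply the maps
$\phi_{w,i}$ and the equations after node $i$, which are again the same in both
models. So one measurable map $h:\cV_i^W\to\cV^W$ satisfies both
$g(u_{-i},\bullet)=h\circ y$ and $g'(u_{-i},\bullet)=h\circ y'$. Hence, for
every Borel set $B\subseteq\cV^W$,
\[
P_{0,i}\{u_i: g(u_{-i},u_i)\in B\}
=P'_{0,i}\{u_i': g'(u_{-i},u_i')\in B\}.
\]
This holds for every $u_{-i}$. Integrating against
$\otimes_{j\ne i}P_{0,j}$ gives $(g\#P_0)(B)=(g'\#P'_0)(B)$ by Fubini's
theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
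\emph{If.} Number the nodes in a topological order of $\cM'$. Let $\cM_k$ have
the mechanisms of $\cM'$ at the nodes $1,\dots,k$ and those of $\cM$ elsewhere,
so that $\cM_0=\cM$ and $\cM_d=\cM'$. For $k\in[d]$, list $1,\dots,k-1$ first,
and then the other nodes as they appear in a topological order of $\cM$. This
order is topological for $\cM_{k-1}$. It is also topological for $\cM_k$, since
only node $k$ changes and its new parents lie among $1,\dots,k-1$. Both models
are thus acyclic, and they are counterfactually equivalent by
Lemma~\ref{lem:exchange}. By transitivity, so are $\cM$ and $\cM'$.

\emph{Only if.} Let $i\in[d]$ and $x^{(1)},\dots,x^{(W)}\in\cV$. Take
$\phi_{w,i}$ to be the identity, and $\phi_{w,j}$ to be the constant
$x^{(w)}_j$ for $j\ne i$. Then \eqref{eq:system} gives
$v^{(w)}_i=f_i(x^{(w)},u_i)$, so $R^{(i)}_{x^{(1)},\dots,x^{(W)}}$ is the
marginal of $\Ctf(\cM,\bPhi)$ at node $i$. The same holds for $\cM'$ with the
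same $\bPhi$. Hence $R^{(i)}=R'^{(i)}$.

The second sentence of the theorem follows from \eqref{eq:dictionary}.
\end{proof}

\subsection{Proofs of the companion results}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
Write the $W$ equations of \eqref{eq:system} at node $i$ as
$z_i=F_i(z_{<i},u_i)$, with $F_i$ measurable. By definition of $S^{(i)}$, we
have $Q_i(\bullet\mid z_{<i})=F_i(z_{<i},\bullet)\#P_{0,i}$. Thus, for every
measurable $H\ge0$ and every $z_{<i}$,
\[
\int Q_i(\rmd z_i\mid z_{<i})\,H(z_{<i},z_i)
=\int P_{0,i}(\rmd u_i)\,H\bigl(z_{<i},F_i(z_{<i},u_i)\bigr).
\]
The right-hand side is measurable in $z_{<i}$, so \eqref{eq:product} is well
defined. Making this substitution for $i=1,\dots,d$ turns \eqref{eq:product}
into
\[
\int P_{0,1}(\rmd u_1)\cdots\int P_{0,d}(\rmd u_d)\,\mathbf 1_B(g(u)),
\]
which equals $(g\#P_0)(B)$ by Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:representation}]
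By composability, $S^{(i)}$ is the law of a jointly measurable process
$(Z^{(i)}_a)_{a\in\cV_{\pa(i)}}$ on some Borel probability space
$(\cU_i,P_{0,i})$. Let $\cM$ have the graph of $\cC$, these noise spaces, and
the maps $f_i(a,u_i):=Z^{(i)}_a(u_i)$. Its process laws are the $S^{(i)}$,
whose marginals are the kernels of $\cC$. Hence $\cC_\cM=\cC$ and
$\cA_\cM=\cA$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Balke and Pearl(1994)]{balke}
A.~Balke and J.~Pearl.
Counterfactual probabilities: Computational methods, bounds and applications.
In \emph{Uncertainty in Artificial Intelligence}, 1994. arXiv:1302.6784.

\bibitem[Chen and Du(2025)]{chen}
Y.~Chen and D.~Du.
Exogenous isomorphism for counterfactual identifiability.
In \emph{International Conference on Machine Learning}, 2025.
arXiv:2505.02212.

\bibitem[De~Lara(2025)]{delara}
L.~De~Lara.
Canonical representations of Markovian structural causal models: A framework
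for counterfactual reasoning. arXiv:2507.16370, 2025.

\bibitem[Lindeberg(1922)]{lindeberg}
J.~W. Lindeberg.
Eine neue Herleitung des Exponentialgesetzes in der
Wahrscheinlichkeitsrechnung.
\emph{Mathematische Zeitschrift}, 15:211--225, 1922.

\bibitem[Pearl(2009)]{pearl}
J.~Pearl.
\emph{Causality: Models, Reasoning, and Inference}.
Cambridge University Press, second edition, 2009.

\bibitem[Peters et~al.(2017)]{peters}
J.~Peters, D.~Janzing, and B.~Sch\"olkopf.
\emph{Elements of Causal Inference}. MIT Press, 2017.

\bibitem[Rosset et~al.(2018)]{rosset}
D.~Rosset, N.~Gisin, and E.~Wolfe.
Universal bound on the cardinality of local hidden variables in networks.
\emph{Quantum Information and Computation}, 18:910--926, 2018.

\bibitem[Xia and Bareinboim(2024)]{xia}
K.~Xia and E.~Bareinboim.
Neural causal abstractions.
In \emph{AAAI Conference on Artificial Intelligence}, 2024.
Full version: arXiv:2401.02602.

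\bibitem[Zhang et~al.(2022)]{zhang}
J.~Zhang, J.~Tian, and E.~Bareinboim.
Partial counterfactual identification from observational and experimental data.
In \emph{International Conference on Machine Learning}, 2022.
arXiv:2110.05690.

\end{thebibliography}

\end{document}
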